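# The Price of a Large Margin on a Moving Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many margin errors an online linear classifier must make if it is to keep a fraction $1-\varepsilon$ of the margin $\mu$ of a moving target. Instances lie in the unit $p$-norm ball, $2\le p<\infty$, hypotheses and targets lie in the dual unit ball, the dimension is unrestricted, and $\mu\le 1/16$. The bound of Kivinen, Smola and Williamson for ALMA charges $O(p\varepsilon^{-2}\mu^{-2})$ margin errors per unit of target movement. We show that the optimal charge is
$$\Theta\big((\sqrt p\,\varepsilon^{-3/2}+p\,\varepsilon^{-1}\ln(e/\varepsilon))\,\mu^{-2}\big),$$
with universal constants. The lower bound holds for randomised algorithms. The matching algorithm is deterministic, but we do not claim that it is efficient. For fixed $p$ and small $\varepsilon$, we also show that the best constant tuning of ALMA pays $\Theta_p(\varepsilon^{-(2-1/p)}\mu^{-2})$ per unit of movement. Thus ALMA has the optimal exponent only for $p=2$.

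## 1 Introduction

An online linear classifier chooses a weight vector $w_t$ and is then shown an example $(x_t,y_t)$. It makes a *margin error* at scale $\rho$ if $y_tw_t\cdot x_t\le\rho$. When the norm of $w_t$ is bounded, avoiding margin errors is the online counterpart of large margin classification. Suppose that a changing target classifies the examples well with margin $\mu$, and that we ask for $\rho=(1-\varepsilon)\mu$. *How many margin errors does each unit of target movement cost?*

Kivinen, Smola and Williamson [9] gave an upper bound by applying the tracking method of Herbster and Warmuth [7] to a version of Gentile's ALMA [5]. Normalise the norm bounds to one, and let the target have total hinge loss $K$ and travel a distance $D$. Their Theorem 1 bounds the number of margin errors by
$$O\left(\frac K{\varepsilon\mu}+\frac{p(1+D)}{\varepsilon^2\mu^2}\right).$$
We know of no later margin error bound for moving targets with a better dependence on $\varepsilon$. Shifting bounds such as those of Cavallanti et al. [4] count classification mistakes.

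Two earlier results suggest room for improvement when $p=2$. For a fixed target and separable data, Panagiotakopoulos and Tsampouka [12] bound the updates of a fixed-margin Perceptron by $O(\varepsilon^{-1}\mu^{-2}\ln(e/(\varepsilon\mu)))$. Also, for strongly convex losses the dynamic regret over $T$ trials scales as $T^{1/3}D^{2/3}$, up to logarithms and other parameters (Baby and Wang [2]; see also [14]). Equating this with $\varepsilon T$ suggests a movement cost of $\varepsilon^{-3/2}$. The curvature that matters here is that of the ball, whose use in online learning is studied by Huang et al. [8]. These results give neither a lower bound for margin errors under movement nor its dependence on $p$.

In this paper we prove that, for $\mu\le1/16$ and in the worst case over the dimension, the optimal number of margin errors is within universal constant factors of
$$M=\frac K{\varepsilon\mu}+\frac1{\mu^2}\left[\frac p\varepsilon+D\left(\frac{\sqrt p}{\varepsilon^{3/2}}+\frac{p\ln(e/\varepsilon)}{\varepsilon}\right)\right].\tag{1}$$
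The main contribution is the coefficient of $D$. Its two terms come from different kinds of movement: jumps within a small cap of the ball, and the staggered replacement of many small parts of the target. We also find the exact exponents of $\varepsilon$ for ALMA. For $p>2$, its movement exponent $2-1/p$ lies strictly between the optimal $3/2$ and the previously known $2$.

Section 2 fixes the model and Section 3 defines the algorithms. The lower bound is in Section 4, and the matching upper bound is in Section 5. Section 6 treats ALMA.

## 2 Basic Setting

Let $2\le p<\infty$ and $1/p+1/q=1$. We absorb the labels into the instances, writing $x_t$ for $y_tx_t$. At trial $t$ the algorithm chooses $w_t\in\mathbb R^n$ with $\|w_t\|_q\le1$, and then receives $x_t$ with $\|x_t\|_p\le1$. Let $\mathrm{ME}_\rho$ be the number of trials with $w_t\cdot x_t\le\rho$.

A finite sequence of instances is *$(K,D)$-feasible* if there are targets $u_t$ with
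$$\|u_t\|_q\le1,\qquad \sum_t(\mu-u_t\cdot x_t)_+\le K,\qquad \sum_t\|u_{t+1}-u_t\|_q\le D .$$
For general norm bounds $X$ on instances and $B$ on weights, as in [9], divide $\mu,\rho,K$ by $BX$ and $D$ by $B$. Throughout we assume $0\le\rho<\mu\le1/16$ and write
$$\gamma=\mu-\rho,\qquad \varepsilon=\gamma/\mu,\qquad \kappa=p\varepsilon,\qquad N_0=\frac{\kappa}{\gamma^2}=\frac p{\varepsilon\mu^2}.$$
The symbols $\lesssim$ and $\gtrsim$ hide universal positive constants.

Let $f$ be the gradient of $\frac12\|\cdot\|_q^2$. It is a bijection with $\|f(w)\|_p=\|w\|_q$, and $f^{-1}_i(\theta)=\operatorname{sign}(\theta_i)|\theta_i|^{p-1}/\|\theta\|_p^{p-2}$. We use the standard convexity and smoothness inequalities [3,6]
$$\|w+z\|_q^2\ge\|w\|_q^2+2f(w)\cdot z+\|z\|_q^2/(p-1),\tag{2}$$
$$\|\theta+z\|_p^2\le\|\theta\|_p^2+2f^{-1}(\theta)\cdot z+(p-1)\|z\|_p^2.\tag{3}$$

## 3 The Algorithms

The version of ALMA in [9] has a learning rate $\alpha>0$, a threshold $\hat\rho\ge0$ and a radius $\hat B$, which in our model lies in $(0,1]$. It starts from $\theta=0$ and plays $w=f^{-1}(\theta)$. When $w\cdot x\le\hat\rho$, it sets
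$$\theta'=(\theta+\alpha x)/\beta,\qquad\beta=\max\{1,\|\theta+\alpha x\|_p/\hat B\}.$$

Our second algorithm, EPOCH, is a restarted game-tree strategy in the spirit of Littlestone's standard optimal algorithm [10]. Put
$$\eta=\varepsilon^{1-2/p},\qquad L=8\sqrt\kappa+2p\eta\ln(e/\varepsilon),\qquad K_0=\gamma N_0,\qquad D_0=\begin{cases}\sqrt\varepsilon,&p<8,\\ \kappa/L,&p\ge8.\end{cases}$$
Call a list $S$ of instances *$0$-hard* if it is $(K_0,D_0)$-feasible. Call it *$(k+1)$-hard* if for every $w$ with $\|w\|_q\le1$ there is an instance $x$ such that $w\cdot x\le\rho$ and $(S,x)$ is $k$-hard.

Let $N$ be the least integer for which the empty list is not $N$-hard. Section 5 shows that $N$ exists. EPOCH keeps the list $S$ of instances on which it has made margin errors since its last restart. It plays a vector $w$ witnessing that $S$ is not $(N-|S|)$-hard. By definition, such a witness remains available after each margin error until $|S|=N$. At that point $S$ is not $(K_0,D_0)$-feasible, and EPOCH restarts with the empty list. It does not need to know $K$ or $D$.

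## 4 Worst-Case Lower Bounds

**Theorem 1.** *For all $p,\mu,\rho$ as in Section 2 and all $K,D\ge0$, there is a dimension $n$ in which every algorithm, possibly randomised, has $\mathbb E\,\mathrm{ME}_\rho\gtrsim M$ on some $(K,D)$-feasible sequence.*

Our building block is a Riesz product. Identify $\mathbb R^{2^\ell}$ with the functions of $\omega\in\{-1,1\}^\ell$, taking norms and dot products with respect to the uniform probability measure. This only rescales instances and weights by reciprocal factors. Given biases $b_1,\dots,b_\ell\in(0,1)$ and signs $\sigma_1,\dots,\sigma_\ell$, put
$$c_j=\|1+b_j\omega_j\|_q,\qquad P_k=\prod_{j\le k}\frac{1+b_j\sigma_j\omega_j}{c_j}.$$
The corresponding *block* has target $u=P_\ell$ and instances
$$x_k=P_{k-1}^{\,q-1}\,(\rho+\sigma_k\omega_k/2),\qquad k=1,\dots,\ell.$$

**Lemma 1.** *A block has $\|u\|_q=1$ and $\|x_k\|_p\le1$, and the following hold.*

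*(a) For fixed earlier signs, the average of $x_k$ over $\sigma_k=\pm1$ has $p$-norm $\rho$.*

*(b) $u\cdot x_k\ge\big(1-\frac1p\sum_{j\ge k}b_j^2\big)(\rho+b_k/2)$.*

*(c) The targets of two blocks with the same biases are at distance at most $2\big(\exp(\sum_jb_j^2)-1\big)^{1/2}$.*

*Proof.* Independence of the $\omega_j$ gives $\|P_k\|_q=1$, and hence $\|P_k^{q-1}\|_p=1$. The norm bounds and (a) follow.

Independence also gives $u\cdot x_k=\nu_k(\rho+b_k/2)$, where $\nu_k=\prod_{j\ge k}c_j^{-1}\le1$. Multiplying $(1+z)^{q-1}\le1+(q-1)z$ by $1+z$ and averaging over $z=\pm b_j$ shows that $c_j^q\le1+(q-1)b_j^2$. Thus $c_j\le\exp(b_j^2/p)$, which proves (b).

Finally, $\|u-\nu_1\|_q^2\le\|u-\nu_1\|_2^2\le\prod_j(1+b_j^2)-1$. The constant $\nu_1$ does not depend on the signs, so (c) follows. ∎

*Proof of Theorem 1.* It suffices to obtain each term of (1) separately. Presenting $\rho e_1$ for $\lfloor K/\gamma\rfloor$ trials, with target $e_1$, forces a margin error at every trial. The rounding is absorbed by the term $N_0\ge1$.

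The other two constructions have zero hinge loss and use a fresh uniform sign at each trial. The two possible instances will average to a vector of norm $\rho$. Hence any $w_t$ makes a margin error with probability at least $1/2$, and we only need to count trials.

*Jumps within a cap.* Take $\ell=\lfloor N_0/32\rfloor\ge N_0/64$ and all $b_j=4\gamma$, so that $\sum_j b_j^2\le\kappa/2$. By (b), the target's margin is at least
$$(1-\varepsilon/2)(\rho+2\gamma)=\mu(1-\varepsilon/2)(1+\varepsilon)\ge\mu .$$
By (c) and the norm bound, passing to a new block moves the target by at most $2\min\{1,\sqrt\kappa\}$. Concatenating as many blocks as the budget allows gives at least
$$\ell\max\{1,\ D/2,\ D/(2\sqrt\kappa)\}$$
trials. This yields the terms $p/(\varepsilon\mu^2)$, $Dp/(\varepsilon\mu^2)$ and $D\sqrt p/(\varepsilon^{3/2}\mu^2)$.

These also cover the logarithmic term when $\ln(1/\varepsilon)<8$. They cover it when $\ln(1/\varepsilon)>p$ as well, because then $\sqrt p\ln(e/\varepsilon)\le\ln^{3/2}(e/\varepsilon)\lesssim\varepsilon^{-1/2}$.

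*Staggered replacement.* Assume $8\le\ln(1/\varepsilon)\le p$, and let
$$m=\left\lfloor\frac{\ln(1/\varepsilon)}{4\varepsilon}\right\rfloor\in[\varepsilon^{-1},\varepsilon^{-2}],\qquad k_0=\left\lfloor\frac p{16\mu^2}\right\rfloor .$$
Use blocks made of $m$ stages of $k_0$ trials each, with bias $\mu/j$ in stage $j$. Since $\sum_{i\ge j}i^{-2}\le2/j$, part (b) shows that the margin in stage $j$ is at least
$$\Big(1-\frac1{8j}\Big)\Big(\rho+\frac\mu{2j}\Big)\ge\rho+\frac\mu{4j}.$$

Run $m$ such blocks in parallel on disjoint sets of coordinates, with
$$x=m^{-1/p}(x^{(1)},\dots,x^{(m)}),\qquad u=m^{-1/q}(u^{(1)},\dots,u^{(m)}).$$
Copy $j$ starts at the beginning of its stage $j$. A copy that finishes is replaced by a new block. In each trial all copies use the same fresh sign, and signs that fall outside the run are fixed arbitrarily. The norm bounds and property (a) carry over to the combined vectors.

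At every trial there is exactly one copy in each stage. Therefore
$$u\cdot x\ge\rho+\frac\mu{4m}\sum_{j=1}^m\frac1j\ge\rho+\frac{\mu\ln(1/\varepsilon)}{4m}\ge\mu .$$
One copy is replaced every $k_0$ trials, which moves the target by at most $2m^{-1/q}$. Since $m^{1/p}\le e^2$, the number of trials is at least
$$\frac{k_0Dm^{1/q}}2\ge\frac{k_0Dm}{2e^2}\gtrsim\frac{Dp\ln(e/\varepsilon)}{\varepsilon\mu^2}.\qquad∎$$

The logarithm arises because young blocks have more margin than they need. Staggering lets this surplus support old blocks that have too little.

## 5 Worst-Case Upper Bounds

**Theorem 2.** *For $p,\mu,\rho$ as in Section 2 and in every dimension, EPOCH is well defined. For all $K,D\ge0$ it satisfies $\mathrm{ME}_\rho\lesssim M$ on every $(K,D)$-feasible sequence.*

We turn a successful adversary into a random sequence, as in the minimax analysis of regret [1]. We then bound how far the conditional mean of the target can move. For small $p$, Pisier's martingale argument from uniform convexity [13] suffices. For large $p$ we use a concave potential of conditional probabilities. Neyman [11] uses entropy in this way for a fixed hidden state. Here the potential must also be Lipschitz, so that it can absorb target movement.

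Write $\mathbb E_t$ for expectation conditional on $x_1,\dots,x_t$.

**Lemma 2.** *If the empty list is $T$-hard, there are finitely supported random sequences $(x_t)_{t\le T}$ and $(u_t)_{t\le T}$ such that $(u_t)$ always witnesses the $(K_0,D_0)$-feasibility of $(x_t)$, and $\|\mathbb E_{t-1}x_t\|_p\le\rho+\gamma/4$ for all $t$.*

*Proof.* Let $S$ be $(k+1)$-hard, and let $A$ be the set of instances $x$ for which $(S,x)$ is $k$-hard. By separation, the $p$-norm distance from $0$ to the convex hull of $A$ equals $\sup_{\|w\|_q\le1}\inf_{x\in A}w\cdot x$, which is at most $\rho$. So some finitely supported distribution on $A$ has a mean of norm at most $\rho+\gamma/4$. Starting from the empty list, draw $T$ instances in this way. Each resulting list is feasible, and we fix a witness for it. ∎

For these sequences, define
$$\Delta_t=\mathbb E_t-\mathbb E_{t-1},\qquad \delta_t=\mathbb E\|\Delta_tu_t\|_q,\qquad g_t=1-\mathbb E\|\mathbb E_{t-1}u_t\|_q,\qquad a_t=1+g_t/\varepsilon .$$
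Thus $\delta_t$ measures what trial $t$ reveals about the target, and $g_t\in[0,1]$ controls the uncertainty before that trial.

For $p\ge8$, put $r=p/(p-2)=q/(2-q)\le4/3$, so that $\eta^r=\varepsilon$. Define
$$\varphi(z)=\min\Big\{\frac{z^{3/4}}{\sqrt\kappa},\ z+\frac{z^{1/q}-z}\eta\Big\}\quad(0\le z\le\tfrac14),\qquad v(b)=\varphi(b(1-b))\quad(0\le b\le1).$$
The function $\varphi$ is concave and vanishes at $0$. It is increasing because $z^{-1/p}/q\ge4^{1/p}(1-1/p)\ge1$. Hence $\varphi$ is subadditive and $v$ is concave.

**Lemma 3.** *Let $p\ge8$, and let $u$ be a random vector with nonnegative coordinates and $\|u\|_q\le1$. Put $g=1-\|\mathbb Eu\|_q$ and*
$$W_i=\int_0^\infty v\big(\Pr(u_i>s)\big)\,s^{1-q}\,ds .$$
*Then $\|W\|_r\lesssim1+g/\varepsilon$.*

*Proof.* Let $U_i=\mathbb Eu_i$ and $G_i=\mathbb Eu_i^q-U_i^q$. Then $\sum_iG_i\le1-(1-g)^q\le2g$. Coordinates with $U_i=0$ contribute nothing. Fix any other coordinate and drop its index.

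We have $G=\mathbb E\Psi(u)$, where $\Psi(s)=s^q-U^q-qU^{q-1}(s-U)$. This function is convex, has its minimum $0$ at $U$, and satisfies $\Psi''\ge U^{q-2}/(2p)$ on $(0,2U]$. Write $y=s/U$, $b=\Pr(u>s)$ and $\lambda=(4pG/U^q)^{1/2}$. Then $\Psi(s)\ge U^q\min\{(y-1)^2,1\}/(4p)$. Markov's inequality for $\Psi(u)$ bounds $b$ when $y>1$ and $1-b$ when $y<1$, and gives
$$b(1-b)\le\lambda^2/\min\{(y-1)^2,1\}.\tag{4}$$
Call the level $s$ *deep* if $y>2$ and $b>y^{-8}$, and *shallow* otherwise. Split $W=W^{\rm sh}+W^{\rm dp}$ accordingly.

*Shallow levels.* By (4), the quantity $(b(1-b))^{3/4}$ is at most

- $2\lambda$ for $y\le1/2$;
- $\min\{1,(\lambda/|y-1|)^{3/2}\}$ for $1/2<y\le2$;
- $\lambda b^{1/4}\le\lambda y^{-2}$ for shallow $y>2$.

Since $q\le8/7$, each of these has integral $\lesssim\lambda$ against $y^{1-q}dy$ over its range. The first expression in $\varphi$ therefore gives $W^{\rm sh}\lesssim U^{2-q}\lambda/\sqrt\kappa$. Using $(2-q)r=q$, $r\le2$ and $\sum_iU_i^q\le1$, we get
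$$\|W^{\rm sh}\|_r\lesssim\kappa^{-1/2}\Big(\sum_iU_i^q\lambda_i^r\Big)^{1/r}\le\kappa^{-1/2}\Big(\sum_iU_i^q\lambda_i^2\Big)^{1/2}\le\sqrt{8g/\varepsilon}.$$

*Deep levels.* Markov's inequality gives $b\le1/y$, so $z=b(1-b)$ lies in $[y^{-9},b]$. Put $\zeta=1-y^{1-q}$. Then $1-z^{1/p}\le9(1-y^{-1/p})\le9\zeta$, and the second expression in $\varphi$ gives
$$v(b)\le z+z^{1/q}(1-z^{1/p})/\eta\le b^{1/q}(1+9\zeta/\eta).$$
Now $b^{1/q}s^{2-q}=(bs^q)^{1/r}b^{1/p}$ and $\int_U^\infty b^{1/2}\,ds/s\le2$. Hölder's inequality for the measure $ds/s$, with exponents $r$ and $p/2$, yields
$$(W^{\rm dp})^r\lesssim\int_U^\infty b\,(1+9\zeta/\eta)^rs^{q-1}ds\lesssim\int_U^\infty b\,(1+\zeta/\varepsilon)s^{q-1}ds\le\mathbb Eu^q+G/\varepsilon .$$
Here we used $\zeta^r\le\zeta$, $\eta^r=\varepsilon$ and $\zeta s^{q-1}=\Psi'(s)/q$. Summing over coordinates gives $\|W^{\rm dp}\|_r\lesssim1+g/\varepsilon$. ∎

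**Lemma 4.** *For every $p\ge2$, every trial $\tau$ and every $J\subseteq\{\tau,\dots,T\}$, the sequences of Lemma 2 satisfy*
$$\sum_{t\in J}\delta_t\lesssim\Big(\kappa\sum_{t\in J}(a_\tau+a_t)\Big)^{1/2}.$$

*Proof.* Write $u_t=u_\tau+R_t$. We bound the two contributions to $\delta_t$ separately. By (2), any random vector $Y$ satisfies
$$\mathbb E\|\Delta_tY\|_q^2\le p\big(\mathbb E\|\mathbb E_tY\|_q^2-\mathbb E\|\mathbb E_{t-1}Y\|_q^2\big).\tag{5}$$
For $Y=u_\tau$ the sum telescopes:
$$\sum_{t\ge\tau}\mathbb E\|\Delta_tu_\tau\|_q^2\le p\big(1-(1-g_\tau)^2\big)\le2\kappa a_\tau .$$
By Cauchy–Schwarz, $u_\tau$ contributes at most $(2\kappa a_\tau|J|)^{1/2}$. It remains to treat $R_t$.

*The case $p<8$.* We have $R_\tau=0$ and $\|R_t\|_q\le D_0$. Therefore
$$\mathbb E\|\mathbb E_tR_t\|_q^2-\mathbb E\|\mathbb E_tR_{t+1}\|_q^2\le2D_0\,\mathbb E\|u_{t+1}-u_t\|_q .$$
Summing (5) with $Y=R_t$ gives $\sum_{t\ge\tau}\mathbb E\|\Delta_tR_t\|_q^2\le3pD_0^2=3\kappa$. Cauchy–Schwarz completes this case.

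*The case $p\ge8$.* Replace each $u_t$ by $((u_t)_+,(-u_t)_+)\in\mathbb R^{2n}$. This preserves norms and increases neither the movement nor any $g_t$. It reduces $\|\Delta_tR_t\|_q$ by a factor of at most two. So we may assume $u_t\ge0$. We treat $(R_t)_+$; the argument for $(-R_t)_+$ is the same with $u_t$ and $u_\tau$ exchanged in the following indicator. Put
$$\chi_t(i,s)=\mathbf 1[u_{\tau,i}\le s<u_{t,i}],\qquad\text{so that}\qquad (R_{t,i})_+=\int_0^\infty\chi_t(i,s)\,ds .$$
Let $\int d\pi$ denote summation over $i$ and integration against $s^{q-1}ds$.

Define $h$ on $[0,1]$ by $h''=-1/v$ and $h(0)=h(1)=0$. It is concave, nonnegative and symmetric about $1/2$. It is also $L$-Lipschitz. Indeed, substituting $z=y^p$ in the second expression of $\varphi$, and using $1-(1-\eta)y\ge\max\{\eta,1-y\}$ and $\eta\ge\varepsilon$,
$$|h'|\le\int_0^{1/2}\frac{db}{v(b)}\le2\int_0^{1/4}\frac{dz}{\varphi(z)}\le8\sqrt\kappa+2p\eta\int_0^1\frac{dy}{1-(1-\eta)y}\le L .$$

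Let
$$I_t=\mathbb E\int\big(h(\mathbb E_{t-1}\chi_t)-h(\mathbb E_t\chi_t)\big)\,d\pi\ \ge0 .$$
Hölder's inequality along the segment from $u_t$ to $u_{t+1}$, which stays in the unit ball, gives
$$\int|\chi_{t+1}-\chi_t|\,d\pi\le\frac1q\sum_i|u_{t+1,i}^q-u_{t,i}^q|\le\|u_{t+1}-u_t\|_q .$$
Since $\chi_\tau=0$ and $h$ is nonnegative and $L$-Lipschitz, telescoping yields
$$\sum_{t\ge\tau}I_t\le LD_0=\kappa.\tag{6}$$

Fix $t\ge\tau$, and put $b=\mathbb E_{t-1}\chi_t$, $b'=\mathbb E_t\chi_t$ and $\bar b=(b+b')/2$. As $v$ is concave and nonnegative, $v\le2v(\bar b)$ between $b$ and $b'$. The linear term in the Taylor expansion of $h$ at $b$ has mean zero. Hence, reading $0/0$ as $0$,
$$\mathbb E\int\frac{(b'-b)^2}{v(\bar b)}\,d\pi\le4I_t.\tag{7}$$
Let $V_i=\int_0^\infty v(\bar b(i,s))s^{1-q}ds$. Cauchy–Schwarz in $s$, followed by Hölder in $i$ with exponents $2/q$ and $2/(2-q)$, gives
$$\|\Delta_t(R_t)_+\|_q^2\le\|V\|_r\int\frac{(b'-b)^2}{v(\bar b)}\,d\pi.\tag{8}$$

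To bound $V$, let $Q$ be the average of the two conditional laws given $t-1$ and $t$ trials. Then $v(\bar b)=\varphi(\operatorname{Var}_Q\chi_t)$. The variance of an indicator is half the probability that two independent copies differ, so
$$\operatorname{Var}_Q\chi_t\le\operatorname{Var}_Q\mathbf 1[u_{t,i}>s]+\operatorname{Var}_Q\mathbf 1[u_{\tau,i}>s].$$
Use the subadditivity of $\varphi$, and apply Lemma 3 to $u_t$ and to $u_\tau$ under $Q$. Jensen's inequality gives $\mathbb E\|\mathbb E_Qu_t\|_q\ge1-g_t$ and $\mathbb E\|\mathbb E_Qu_\tau\|_q\ge1-g_\tau$. Consequently $\mathbb E\|V\|_r\lesssim a_\tau+a_t$.

With (7), (8) and Cauchy–Schwarz, this shows that $\mathbb E\|\Delta_t(R_t)_+\|_q\lesssim\sqrt{I_t(a_\tau+a_t)}$. Sum over $J$, apply Cauchy–Schwarz once more, and use (6). ∎

*Proof of Theorem 2.* Suppose the empty list is $T$-hard, and take the sequences of Lemma 2. Let $\ell_t=\mathbb E(\mu-u_t\cdot x_t)_+$. Then
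$$\mu-\ell_t\le\mathbb E[u_t\cdot x_t]=\mathbb E[\mathbb E_{t-1}u_t\cdot\mathbb E_{t-1}x_t]+\mathbb E[\Delta_tu_t\cdot x_t]\le\rho(1-g_t)+\gamma/4+\delta_t .$$
Since $\sum_t\ell_t\le K_0$, at most $4N_0$ trials have $\ell_t>\gamma/4$. Call the others *good*. A good trial satisfies
$$\delta_t\ge\gamma/2+\rho g_t\ge(\gamma+\mu g_t)/4=\gamma a_t/4 .$$

Divide the good trials, in order, into runs. A run that starts at $\tau$ ends just before the first later good trial with $a_t\le a_\tau/2$. For such a run $J$, put $A=\sum_{t\in J}a_t$. Lemma 4 gives $\gamma A\lesssim\sqrt{\kappa A}$, so $A\lesssim N_0$ and $|J|\le2A/a_\tau\lesssim N_0/a_\tau$. The starting values $a_\tau$ are at least $1$, and each is at most half the preceding one. Their reciprocals therefore sum to at most $2$, and $T\lesssim N_0$.

It follows that the integer $N$ of Section 3 exists and $N\lesssim N_0$. In each completed epoch, the target loses more than $K_0$ or moves more than $D_0$. Hence
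$$\mathrm{ME}_\rho\le N(1+K/K_0+D/D_0)\lesssim N_0+K/\gamma+DN_0/D_0 .$$
For $p<8$ we have $N_0/D_0\lesssim\sqrt p/(\varepsilon^{3/2}\mu^2)$. For $p\ge8$ we have $N_0/D_0=L/\gamma^2$, so it remains to check that $L\lesssim\sqrt\kappa+\kappa\ln(e/\varepsilon)$. If $\ln(1/\varepsilon)\le p$, this follows from $\eta\le e^2\varepsilon$. Otherwise $p\eta\ln(e/\varepsilon)\le\varepsilon^{3/4}\ln^2(e/\varepsilon)\lesssim\sqrt\varepsilon$. ∎

Theorems 1 and 2 show that the bound of [9] has the optimal order when $\rho\le\mu/2$. Its hinge loss term has the optimal order for every $\rho$. For fixed $p$ and $\varepsilon\to0$, its movement term can be reduced by a factor of order $\varepsilon^{-1/2}$, and by no more.

## 6 The Worst Case of ALMA

Part of this improvement is available to ALMA itself.

**Theorem 3.** *Let $\varepsilon\le1/2$ and $0<\xi<1$. On every $(K,D)$-feasible sequence, ALMA with $\hat B=1$, $\hat\rho=\rho$ and $\alpha=2\xi\gamma/(p-1)$ satisfies*
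$$(1-\xi)\,\mathrm{ME}_\rho\le\frac K\gamma+\frac{p-1}{\xi\mu^2}\left(\frac{4\ln(1/\varepsilon)}\varepsilon+\frac{6D}{\varepsilon^{2-1/p}}\right).$$

The analysis in [9] only uses the fact that normalisation does no harm. We use the contraction it provides, together with a logarithmic measure of progress.

*Proof.* For $\|u\|_q\le1$ and $\|\theta\|_p\le1$, put
$$d=\|u\|_q^q/q+1/p-u\cdot\theta,\qquad\Phi=4\varepsilon\ln\big(1+d/(4\varepsilon)\big).$$
Then $0\le d\le1-u\cdot\theta\le2$. Let $\rho'=\rho+\xi\gamma\ge\mu/2$ and $\gamma'=(1-\xi)\gamma$.

Consider an update at which the target $u$ has hinge loss $\ell$, and let $d'$ be the value of $d$ after it. By (3), $1\le\beta\le1+\alpha\rho'$. Also $\theta'-\theta=\alpha x-(\beta-1)\theta'$ and $(u\cdot\theta')_+\le1-d'/2$. Therefore
$$d-d'\ge\alpha(\gamma'-\ell+\rho'd'/2)\ge\alpha\Big(\gamma'\Big(1+\frac{d'}{4\varepsilon}\Big)-\ell\Big).$$
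Rearranging gives $d-d'\ge\alpha'\big(\gamma'(1+d/(4\varepsilon))-\ell\big)$, where $\alpha'=\alpha/(1+\alpha\gamma'/(4\varepsilon))\ge\alpha/2$. By concavity, the update decreases $\Phi$ by at least $\alpha'(\gamma'-\ell)$.

Next consider target movement. The gradient of $d$ in $u$ is $j-\theta$, where $j_i=\operatorname{sign}(u_i)|u_i|^{q-1}$. Clarkson's inequality and convexity give, for real $a$ and $b$,
$$|b|^p\ge|a|^p+p|a|^{p-2}a(b-a)+2^{1-p}|b-a|^p .$$
Summing this with $a=j_i$ and $b=\theta_i$ shows that $pd\ge2^{1-p}\|j-\theta\|_p^p$, so $\|j-\theta\|_p\le3d^{1/p}$. The gradient of $\Phi$ in $u$ thus has $p$-norm at most $3d^{1/p}/(1+d/(4\varepsilon))\le6\varepsilon^{1/p}$.

Initially $d\le1$, so $\Phi\le4\varepsilon\ln(1/\varepsilon)$. As $\Phi$ stays nonnegative,
$$\alpha'(\gamma'\,\mathrm{ME}_\rho-K)\le4\varepsilon\ln(1/\varepsilon)+6\varepsilon^{1/p}D .$$
Divide by $\alpha'\gamma\ge\xi\gamma^2/(p-1)$. ∎

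No choice of the three parameters improves these rates, even in the plane.

**Theorem 4.** *For each $p\ge2$ there are $c_p,\varepsilon_p>0$ with the following property. If $\varepsilon\le\varepsilon_p$, then for all $K,D\ge0$, $\alpha>0$, $\hat\rho\ge0$ and $0<\hat B\le1$, there is a $(K,D)$-feasible sequence in $\mathbb R^2$ on which ALMA has*
$$\mathrm{ME}_\rho\ge c_p\left(\frac K\gamma+\frac{\ln(1/\varepsilon)}{\varepsilon\mu^2}+\frac D{\varepsilon^{2-1/p}\mu^2}\right).$$

*Proof.* Take $\varepsilon_p=(2048p)^{-2}$. The first term is obtained as in Theorem 1. In the sequences below, the target has zero loss and every trial is a margin error. If ALMA ever fails to update, repeating that instance gives arbitrarily many margin errors. So we may assume that it always updates. Its hypotheses are then $\hat B$ times those for radius $1$ and rate $\alpha/\hat B$. Shrinking a hypothesis preserves margin errors, so we may also assume $\hat B=1$.

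Let $e_\pm=2^{-1/p}(1,\pm1)$ and $u_\pm=2^{-1/q}(1,\pm1)$, and write $\theta=ae_++se_-$. We claim that
$$\operatorname{sign}(s)\,w\cdot e_-\ge|s|/4.\tag{9}$$
By symmetry assume $\theta_1\ge|\theta_2|$ and $\theta\ne0$, so that $(\theta_1/\|\theta\|_p)^{p-2}\ge1/2$. If $\theta_2\ge0$, then $w_1-w_2\ge(\theta_1-\theta_2)/2$. Otherwise $w_1-w_2\ge\theta_1/2\ge(\theta_1-\theta_2)/4$. Since $\theta_1-\theta_2=2^{1-1/p}s$, the claim follows.

*Large learning rates.* Suppose $\alpha\ge256\gamma$. Fix the target $u_+$ and present $x=\mu e_+-c\operatorname{sign}(s)e_-$, where $c\in\{1/4,1/2\}$ and $\operatorname{sign}(0)=1$. Before normalisation, the two resulting values of $s$ differ by $\alpha/4$. So one choice of $c$ gives $|s'|\ge\alpha/(8(1+\alpha))\ge16\gamma$, and we always make that choice. The first trial is a margin error because $w=0$. By (9), each later trial has $w\cdot x\le\mu-|s|/16\le\rho$. The number of margin errors is therefore unbounded.

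From now on assume $\alpha<256\gamma$, so that $\alpha\mu<256\varepsilon\mu^2\le\varepsilon$.

*A fixed target.* Keep the target $u_+$. Present $\mu(e_++e_-)$ as long as $\|\theta\|_p\le1/4$. These trials have $w\cdot x\le\mu/2\le\rho$, involve no normalisation, and end with $s>1/8$. Then present $\mu e_+$ repeatedly. After $k$ such trials, $s\ge e^{-k\alpha\mu}/8$.

Apply (2) to $w=(w\cdot e_+)u_++(w\cdot e_-)u_-$. This gives $1\ge(w\cdot e_+)^2+(w\cdot e_-)^2/p$, so $w\cdot e_+\le1-s^2/(32p)$ by (9). Margin errors continue while $s^2\ge32p\varepsilon$, which is for at least
$$\frac{\ln(1/(2048p\varepsilon))}{2\alpha\mu}\gtrsim\frac{\ln(1/\varepsilon)}{\varepsilon\mu^2}$$
trials.

*A moving target.* Let $\lambda=(2p\varepsilon)^{1/p}$ and $c=(1-\lambda^p)^{1/p}$. The unit vector $u^\pm=(c^{p-1},\pm\lambda^{p-1})$ has margin $\mu$ on $x^\pm=\mu(c,\pm\lambda)$.

The instance $x^+$ causes a margin error whenever $\theta_2\le\lambda/8$. This is immediate if $\|\theta\|_p\le1/2$. Otherwise $w_2\le(\lambda/4)^{p-1}$, and since $4^{p-1}\ge2p$,
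$$w\cdot x^+/\mu\le1-\lambda^p/p+4^{1-p}\lambda^p\le1-\lambda^p/(2p)=1-\varepsilon .$$
Symmetrically, $x^-$ causes a margin error whenever $\theta_2\ge-\lambda/8$.

Use phases of $k=\lfloor1/(8\alpha\mu)\rfloor\gtrsim1/(\varepsilon\mu^2)$ trials. A phase uses $x^+$ and $u^+$ if it starts with $\theta_2\le0$, and $x^-$ and $u^-$ otherwise. In the first case $(\theta_2)_+$ grows by at most $\alpha\mu\lambda$ per trial, so the whole phase consists of margin errors. The second case is symmetric. Each change of phase moves the target by at most $2(2p\varepsilon)^{1-1/p}$. We obtain at least $kD/(2(2p\varepsilon)^{1-1/p})$ margin errors, which gives the last term. ∎

For $p=2$ and $\varepsilon\le1/2$, ALMA thus attains (1) apart from a logarithm in the term that involves neither $K$ nor $D$. For fixed $p>2$ and small $\varepsilon$, its cost per unit of movement exceeds the optimum by a factor of order $\varepsilon^{-(1/2-1/p)}$. Targets near the diagonal force a small learning rate, and targets near a coordinate axis exploit it. We leave open whether an equally simple update attains (1) for all $p$.

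## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *Proc. COLT*, 2009.

[2] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *Proc. AISTATS*, 2022.

[3] K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

[4] G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69:143–167, 2007.

[5] C. Gentile. A new approximate maximal margin classification algorithm. *Journal of Machine Learning Research*, 2:213–242, 2001.

[6] A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

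[7] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

[8] R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *Journal of Machine Learning Research*, 18, 2017.

[9] J. Kivinen, A. J. Smola and R. C. Williamson. Large margin classification for moving targets. In *Proc. ALT*, LNAI 2533, pages 113–127, 2002.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[11] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26:557–567, 2013.

[12] C. Panagiotakopoulos and P. Tsampouka. The Perceptron with dynamic margin. arXiv:1105.6041, 2011.

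[13] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

[14] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
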